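# On the Optimality of Layer-wise Compression: Tight Bit Complexity for Coupled Layers of Unequal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training systems usually compress each layer's gradient separately. Dutta et al. (2020) proved that bidirectionally compressed SGD converges in this form, and that its error bound is no larger than the corresponding bound for entire-model compression. Comparing two upper bounds does not rule out a much better entire-model method.

We rule it out. For $n$ workers with arbitrary non-convex local losses, and sufficiently wide layers with dimensions $d_j$ and smoothness constants $\mathcal L_j$, we determine the number of bits needed in each direction to find an $\varepsilon$-stationary point, up to absolute constants. One layer-wise method attains both bounds, and the lower bounds hold for randomized interactive protocols with arbitrary encodings. The downlink cost is proportional to $\sum_j d_j\mathcal L_j$. On the uplink, layer $j$ carries the extra factor $\log(1+\min\{\sqrt{\mathcal L_{\max}/(n\mathcal L_j)},\sqrt n\})$. The cost of each layer therefore depends on the sharpest layer of the model.

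## 1 Introduction

In data-parallel training, workers send gradient information to a master, which sends back an update. Both transfers are expensive and are commonly compressed. Backpropagation produces the gradient one layer at a time, so implementations tend to compress the layers separately, although a compressor that sees the entire model has more options.

Dutta et al. (2020) analyzed this practice. Under a strong growth condition and a descent assumption on the compressed gradient, they obtained an $\mathcal O(1/\sqrt K)$ rate for layer-wise bidirectional compression. Their noise term involves the sum of the layers' compression factors, whereas their entire-model bound uses the largest factor for every layer.

Later work gave better upper bounds. Write $\Delta$ for the initial optimality gap and $\mathcal L$ for a global smoothness constant. MARINA and DASHA need $\mathcal O(d+d\mathcal L\Delta/(\sqrt n\varepsilon^2))$ uplink coordinates per worker when $d\ge\sqrt n$ (Gorbunov et al. 2021; Tyurin and Richtárik 2023). Layer-wise error feedback is analyzed by Xin et al. (2023). Smoothness matrices are exploited by Safaryan, Hanzely, and Richtárik (2021). Closest to our setting, Li, Karagulyan, and Richtárik (2023) use the same smoothness assumption as we do. They count real numbers, leave the broadcast uncompressed, and measure stationarity in a norm that depends on the step size. Begunov and Tyurin (2026) speed up bidirectional compression under a different structural assumption.

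Known lower bounds do not settle the comparison. For non-convex problems, they assume one smoothness constant, zero-respecting algorithms, and particular compressors (Huang et al. 2022; He et al. 2023; Tyurin 2025). The bounds for arbitrary encodings that we know concern convex problems (Tsitsiklis and Luo 1987; Korhonen and Alistarh 2021; Kim 2026).

This leaves three questions. First, how many bits are needed when the layers differ in smoothness? Second, does the cost of a layer depend only on that layer? Third, can any entire-model protocol beat layer-wise compression? Our contributions answer them.

**Tight bit complexity.** Order the layers so that $\mathcal L_1\ge\dots\ge\mathcal L_L>0$, and put $\kappa_j:=\mathcal L_1/\mathcal L_j$. Under Assumptions 1–4 below, the optimal numbers of uplink bits per worker and of downlink bits are, up to absolute constants,

$$
B_W:=\frac{\Delta}{\varepsilon^2}\sum_{j=1}^L d_j\mathcal L_j\,\phi_n(\kappa_j),\qquad B_M:=\frac{\Delta}{\varepsilon^2}\sum_{j=1}^L d_j\mathcal L_j, \tag{1}
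$$

where $\phi_n(\kappa):=\log\big(1+\min\{\sqrt{\kappa/n},\sqrt n\}\big)$. No logarithms or word lengths are hidden. The uplink has three regimes.

| Layer | $\kappa_j\le n$ | $n\le\kappa_j\le n^2$ | $\kappa_j\ge n^2$ |
|---|---|---|---|
| Cost in units of $d_j\Delta/\varepsilon^2$ | $\sqrt{\mathcal L_1\mathcal L_j/n}$ | $\mathcal L_j\log(2\kappa_j/n)$ | $\mathcal L_j\log n$ |

**Optimality of layer-wise compression.** A method that never mixes information across layers attains $B_W$ and $B_M$ simultaneously. It needs no descent assumption, bounded gradients, or similarity between workers. No entire-model protocol improves either quantity by more than a constant, even with local steps and unlimited communication in the other direction.

## 2 Preliminaries

We consider

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2,
$$

where only worker $i$ can query $f_i$. The model $x=(x^1,\dots,x^L)$ has layers $x^j\in\mathbb R^{d_j}$. A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

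**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\|x\|_{\mathbf M}^2:=x^\top\mathbf Mx$. The indices $i,j,k$ refer to workers, layers, and iterations, and are dropped when clear. A bar over a vector denotes its average over workers. Logarithms are natural. We write $H$, $h$, and $I$ for entropy, differential entropy, and mutual information. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## 3 Layer-wise Gradient Compression

Algorithm 1 updates layer $j$ with probability $p_j:=1/\kappa_j$ and step size $\eta/\mathcal L_j$, where $\eta:=1/20$. When the layer is updated, each worker reports with a probability $\pi_j$ satisfying

$$
\min\{1,\sqrt{\kappa_j/n}\}\le\pi_j\le1 .
$$

The *default* $\pi_j$ is the smallest allowed value. Put $\beta_j:=\sqrt{\pi_j}$ and $\pi_{\min}:=\min_j\pi_j$.

For $v\in\mathbb R^D$, let $Q_q(v)$ round each coordinate, independently and without bias, to a neighboring multiple of $q/\sqrt D$. Given a precision $q$, the workers use $Q_{W|j}:=Q_{q_{W,j}}$ and the master uses $Q_{M|j}:=Q_{q_{M,j}}$, where

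$$
q_{W,j}^2:=nq^2\frac{p_j\pi_jd_j}{\sum_l p_l\pi_ld_l},\qquad q_{M,j}^2:=q^2\frac{p_jd_j}{\sum_l p_ld_l}. \tag{2}
$$

The subroutine ADD of Lemma 2 delivers the sum of the workers' grid vectors to the master.

> **Algorithm 1: Layer-wise bidirectional compression**
>
> **Input:** iterations $K$, batch size $b$, precision $q$, probabilities $\pi_j$.
>
> Set $x_0=0$. For each layer with $\kappa_j\le n^2$, worker $i$ sets $m^i$ to block $j$ of a mini-batch gradient at $x_0$ and sets $c^i=Q_{W|j}(m^i)$. The master obtains $\bar c$ by ADD.
>
> **For** $k=0,\dots,K-1$, activate each layer $j$ independently with probability $p_j$, using shared coins. Inactive layers are left unchanged. For each active layer:
>
> 1. Worker $i$ computes block $j$, denoted $g^i$, of a fresh mini-batch gradient at $x_k$.
> 2. If $\kappa_j>n^2$, the master obtains $\hat g=\frac1n\sum_iQ_{W|j}(g^i)$ by ADD. Otherwise:
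>    - Each worker forms $w^i=(g^i-m^i)/\beta_j$ and is selected independently with probability $\pi_j$, using shared coins.
>    - A selected worker sends $a^i=Q_{W|j}(m^i-c^i+w^i)$ and $\tilde w^i=Q_{W|j}(w^i)$, and sets $c^i\leftarrow c^i+a^i$.
>    - Every worker sets $m^i\leftarrow m^i+\pi_jw^i$.
>    - The master forms $\hat g=\bar c+\frac1{n\beta_j}\sum\tilde w^i$ and then sets $\bar c\leftarrow\bar c+\frac1n\sum a^i$. Both sums run over the selected workers.
> 3. The master broadcasts $\tilde g_k^j=Q_{M|j}(\hat g)$, and all nodes set $x_{k+1}^j=x_k^j-(\eta/\mathcal L_j)\tilde g_k^j$.
>
> **Output:** $x_k$, with $k$ uniform in $\{0,\dots,K-1\}$.

The messages for a layer depend only on that layer's gradient blocks and state. They can be sent as soon as backpropagation reaches the layer, and different layers can use different parameter servers.

The ingredients have known origins. Sampling blocks in proportion to their smoothness is due to Nesterov (2012). The update of $c^i$ follows DASHA. Momentum before compression is used by Fatkhullin, Tyurin, and Richtárik (2023) and by Begunov and Tyurin (2026). Stochastic rounding with variable-length codes is as in QSGD (Alistarh et al. 2017). ADD is a variable-length version of the linear hashing of Körner and Marton (1979).

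### 3.1 Setup

Let $\mathbf M:=\operatorname{diag}(\mathcal L_1\mathbf I_{d_1},\dots,\mathcal L_L\mathbf I_{d_L})$.

**Assumption 1 (Lower bound).** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Layer-wise smoothness).** Each $f_i$ is $\mathbf M$-smooth, meaning that $\|\nabla f_i(x)-\nabla f_i(y)\|_{\mathbf M^{-1}}\le\|x-y\|_{\mathbf M}$ for all $x,y$.

For a twice differentiable function this says $-\mathbf M\preceq\nabla^2f_i\preceq\mathbf M$. The layers may be coupled, and equal constants give ordinary smoothness.

**Assumption 3 (Stochastic gradients).** A query of worker $i$ at $x$ returns, using fresh independent randomness, a vector $g$ with $\mathbb Eg=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma^2$.

**Definition 1 (Entire-model protocol).** A protocol has shared and private randomness and runs for at most $N$ rounds. In each round, every worker may query any one point and send a binary message to the master, and the master may then broadcast a binary message. Queries and messages are arbitrary measurable functions of what the node has seen. Each message belongs to a prefix-free code already known to its receivers, so silence carries no free information. The code may consist of the empty word alone, which allows local steps.

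The protocol *solves the problem with $(B,B')$ bits* if, on every instance satisfying Assumptions 1–3, the following holds with probability at least $1/2$: the master outputs an $\varepsilon$-stationary point, the workers send at most $nB$ bits in total, and the master sends at most $B'$ bits.

**Assumption 4 (Accuracy and width).** Let $T:=\sum_j\mathcal L_j\Delta/\varepsilon^2$ and $N\ge T$. For a sufficiently large absolute constant $C_0$,

$$
\mathcal L_L\Delta/\varepsilon^2\ge C_0n,\qquad \min_jd_j\ge C_0\log n\,\log(nN),\qquad d_1\ge C_0T\log(nN).
$$

Only the sharpest layer needs more than polylogarithmic width, and the round limit enters only through its logarithm.

The next two lemmas describe the compression primitives.

**Lemma 1 (Rounding).** We have $\mathbb EQ_q(v)=v$ and $\mathbb E\|Q_q(v)-v\|^2\le q^2$. The grid has a prefix-free code in which each vector $z\in\mathbb R^D$ takes at most $CD\log(2+\|z\|^2/q^2)$ bits.

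**Lemma 2 (ADD).** Suppose the workers hold vectors on the grid of $Q_q$ whose sum is $z$. For $\alpha\in(0,1)$, the master can recover $z$ with error probability at most $\alpha$ while each worker sends at most

$$
C\big(D\log(2+\|z\|^2/q^2)+\log(n/\alpha)\big)
$$

bits, however large the individual vectors are. The master sends at most one bit for every $D$ bits sent by a worker.

## 4 Convergence Analysis

All proofs are in Appendix A. For the analysis, we draw the gradients, selections, and roundings of every layer at every step, and discard them when the layer is inactive. Thus $\tilde g_k\in\mathbb R^d$ is always defined and is independent of the activation coins of step $k$.

Let $\overline{\mathbb E}$ denote expectation averaged over $k<K$ and, where relevant, over workers. Put

$$
G:=\overline{\mathbb E}\|\tilde g_k\|^2,\qquad W_j:=\overline{\mathbb E}\|w_k^{i,j}\|^2,\qquad \theta_j:=\max\{1,\kappa_j/n\},\qquad \bar\sigma^2:=\frac{\sigma^2}{nb\pi_{\min}}.
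$$

We first bound the error of the compressed gradient.

**Lemma 3.** Under Assumptions 2 and 3, if $K\ge\kappa_L\sqrt n$, then

$$
\sum_{j:\,\kappa_j\le n^2}\frac{W_j}{n\theta_j}\le7\bar\sigma^2+6\eta^2G,\qquad \overline{\mathbb E}\|\tilde g_k-\nabla f(x_k)\|^2\le13q^2+212\bar\sigma^2+180\eta^2G.
$$

This lemma takes the place of the descent assumption of Dutta et al.

**Proposition 1 (Convergence).** Under Assumptions 1–3, if $K\ge\kappa_L\sqrt n$, then

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2+\frac G2\le\frac{40\mathcal L_1\Delta}K+212\bar\sigma^2+13q^2 .
$$

**Proposition 2 (Upper bound).** Let Assumptions 1–4 hold. Take the default $\pi_j$ and

$$
q=\varepsilon/20,\qquad K=\lceil1200\mathcal L_1\Delta/\varepsilon^2\rceil,\qquad b=1+\lceil7000\sigma^2/(n\pi_{\min}\varepsilon^2)\rceil .
$$

Then Algorithm 1 solves the problem with $(CB_W,CB_M)$ bits, within $N_0=\mathcal O(K(b+\log(ndK)))$ rounds.

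**Remark 1.** Each worker uses $\mathcal O\big(\mathcal L_1\Delta/\varepsilon^2+\mathcal L_1\Delta\sigma^2/(n\pi_{\min}\varepsilon^4)\big)$ stochastic gradients. The squared gradient norm thus decays as the inverse square root of the number of samples, as in Dutta et al., with the variance divided by $n\pi_{\min}\ge\sqrt n$. Taking every $\pi_j=1$ gives the sample complexity of uncompressed mini-batch SGD. The same proof then gives $(C(B_W+B_M),CB_M)$ bits.

**Proposition 3 (Lower bound).** Under Assumption 4, any protocol that solves the problem with $(B,B')$ bits has $B\ge cB_W$ and $B'\ge cB_M$. This holds even if queries return exact values and gradients.

The proof uses the sharpest layer as a switch. Each setting of the switch gives the workers new local gradients in layer $j$, which are much larger than their average. No point is stationary until the protocol has located this average for every setting.

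The main difficulty is the logarithm in $\phi_n$. Viola (2015) proved an $\Omega(n\log n)$ bound for testing one sum modulo a prime, and Du et al. (2019) proved a direct sum version for one-way protocols. We need a bound for many approximate sums of correlated real vectors, with full interaction and with an oracle that leaks information about the answers. We obtain it by showing that, for every group size in a geometric progression, the transcript reveals fresh information about each input at a corresponding resolution.

**Layer-wise compression vs entire-model compression.** Propositions 2 and 3 give our main result.

**Theorem 1.** *Let Assumptions 1–4 hold with $N\ge N_0$. Over all entire-model protocols, the optimal uplink cost per worker is $\Theta(B_W)$ and the optimal downlink cost is $\Theta(B_M)$, with absolute implied constants. The layer-wise Algorithm 1 attains both in the same run.*

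If layer $j$ were a separate problem, its uplink cost would be $\mathcal O(d_j\mathcal L_j\Delta/(\sqrt n\varepsilon^2))$. Coupling to a sharper layer multiplies its contribution by $\Theta(\sqrt n\,\phi_n(\kappa_j))$, which can be as large as $\sqrt n\log n$. Compressing the layers jointly does not avoid this loss.

The result extends beyond block-diagonal smoothness matrices.

**Corollary 1.** Let Assumptions 1–3 hold with any known positive definite $\mathbf M$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Suppose that $\lambda_d\Delta/\varepsilon^2\ge2C_0n$, that $N\ge CN_0$ (with $\mathcal L_1=\lambda_1$), and that at least $2C_0(\lambda_1\Delta/\varepsilon^2)\log(nN)$ eigenvalues exceed $\lambda_1/2$. Then the optimal uplink and downlink costs are

$$
\Theta\Big(\frac\Delta{\varepsilon^2}\sum_{r=1}^d\lambda_r\phi_n(\lambda_1/\lambda_r)\Big)\quad\text{and}\quad\Theta\Big(\frac\Delta{\varepsilon^2}\operatorname{Trace}(\mathbf M)\Big).
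$$

## 5 Conclusion

With sampling rates and precisions chosen per layer, layer-wise compression is worst-case optimal among all protocols, and (1) gives its cost. This does not say that a fixed compressor such as Top $k$ always benefits from being applied layer by layer; the experiments of Dutta et al. show that it may not.

The result is theoretical. The smoothness constants are assumed known, the absolute constants are not optimized, and the decoder in ADD uses exhaustive search. We do not determine the complexity when the sharpest layer is narrow, or the best joint trade-off between samples and bits.

## Appendix A. Convergence Analysis: Proofs

We use the following volume bound throughout: a ball of radius $r$ in $\mathbb R^D$ contains at most $(C(1+r/\sqrt D))^D$ integer points.

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Each rounded coordinate is unbiased and has variance at most $q^2/D$. The Elias code with a sign bit represents an integer $a$ in $C\log(2+a^2)$ bits. Summing over coordinates and using concavity gives the claim. ∎

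*Lemma 2.* Rescale the grid to $\mathbb Z^D$, and list its points in order of nondecreasing norm. In exchange $\ell=0,1,\dots$, put $t=2^\ell(D+\lceil\log_2(4n/\alpha)\rceil)$ and draw a fresh shared uniform $\xi\in[0,1)^D$. A worker holding $z^i$ sends the first $2t$ binary digits of $\langle\xi,z^i\rangle\bmod1$.

The master now knows an arc of length $n2^{-2t}$ that contains $\langle\xi,z\rangle\bmod1$. Among the first $2^t$ listed points, it accepts the first $z'$ for which $\langle\xi,z'\rangle$ lies in this arc. It uses one bit to announce whether it has accepted a point.

For $z'\ne z$, the value $\langle\xi,z'-z\rangle\bmod1$ is uniform, so $z'$ passes the test with probability at most $2n2^{-2t}$. The total error probability is at most $\sum_\ell2n2^{-t}\le\alpha$. The procedure stops at the latest when $2^t$ reaches the position of $z$ in the list. The volume bound and the doubling of $t$ give the stated cost. ∎

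### A.2 Proof of Lemma 3

Suppose nonnegative numbers satisfy $A_{k+1}\le(1-\gamma)A_k+\gamma(A'_k+A'')$ with $\gamma\in(0,1]$. Summing the resulting inequality for $(A_k-A'')_+$ gives

$$
\frac1K\sum_{k<K}A_k\le\frac{(A_0-A'')_+}{\gamma K}+\frac1K\sum_{k<K}A'_k+A''. \tag{3}
$$

Fix a layer with $\kappa_j\le n^2$, and drop the index $j$ from its parameters.

*Momentum.* For one worker, define

$$
u_k:=\nabla_jf_i(x_k)-m_k,\qquad \zeta_k:=g_k-\nabla_jf_i(x_k),\qquad \iota_k:=\nabla_jf_i(x_{k+1})-\nabla_jf_i(x_k).
$$

The vector $u_{k+1}-\iota_k$ equals $(1-\beta)u_k-\beta\zeta_k$ if the layer is active, and equals $u_k$ otherwise. With $\gamma=p\beta$, its second moment is at most $(1-\gamma)\mathbb E\|u_k\|^2+\gamma\beta\mathbb E\|\zeta_k\|^2$. Young's inequality with parameter $\gamma/2$ gives

$$
\mathbb E\|u_{k+1}\|^2\le(1-\gamma/2)\mathbb E\|u_k\|^2+2\gamma\beta\,\mathbb E\|\zeta_k\|^2+(3/\gamma)\mathbb E\|\iota_k\|^2 .
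$$

We have $\gamma K\ge1$ and $w_k=(u_k+\zeta_k)/\beta$. Hence (3) yields

$$
W_j\le\frac1\pi\Big(\frac2n\sum_i\mathbb E\|u_0^i\|^2+5\,\overline{\mathbb E}\|\zeta_k\|^2\Big)+\frac{6\kappa^2}{\pi^2}\overline{\mathbb E}\|\iota_k\|^2. \tag{4}
$$

By Assumption 2 and the independence of the activation coins,

$$
\sum_j\kappa_j\mathbb E\|\iota_k^j\|^2\le\mathcal L_1\mathbb E\|x_{k+1}-x_k\|_{\mathbf M}^2=\eta^2\mathbb E\|\tilde g_k\|^2. \tag{5}
$$

Divide (4) by $n\theta_j$ and sum over layers. The second moments of $u_0$ and of $\zeta_k$ each sum to at most $\sigma^2/b$, and $\kappa_j\le n\theta_j\pi_j^2$. Together with (5), this proves the first claim.

*Reference vectors.* Put $e:=c-m$. At an active step, $e$ becomes $e-\pi w$ if the worker is not selected. If it is selected, $e$ becomes $(1-\pi)w$ plus a rounding error. The conditional second moment is therefore at most

$$
(1-\pi)\big(\|e\|^2-2\pi\langle e,w\rangle+\pi\|w\|^2\big)+\pi q_W^2\le(1-\pi/2)\|e\|^2+3\pi\|w\|^2+\pi q_W^2 .
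$$

Since $\mathbb E\|e_0\|^2\le q_W^2$, applying (3) with $\gamma=p\pi/2$ gives

$$
\overline{\mathbb E}\|e\|^2\le6W_j+2q_W^2,\qquad \overline{\mathbb E}\|w-e\|^2\le14W_j+4q_W^2. \tag{6}
$$

Given the past and the gradients, the selections and roundings are independent across workers. After an active step, $\bar e$ thus has conditional mean $(1-\pi)\bar e$ and conditional variance at most $\frac\pi{n^2}\sum_i\big((1-\pi)\|w^i-e^i\|^2+q_W^2\big)$. Also $\mathbb E\|\bar e_0\|^2\le q_W^2/n$. Applying (3) with $\gamma=p\pi$, and then (6), gives

$$
\overline{\mathbb E}\|\bar e\|^2\le\big(14(1-\pi)W_j+5q_W^2\big)/n .
$$

*The estimator.* The vector $\hat g$ has conditional mean $\bar c+\beta\bar w=\bar g+\bar e$ and conditional variance at most $n^{-2}\sum_i\big((1-\pi)\|w^i\|^2+q_W^2\big)$. Either $\pi_j=1$ or $\theta_j=1$, so

$$
\overline{\mathbb E}\|\hat g-\bar g\|^2\le\frac{15W_j}{n\theta_j}+\frac{6q_{W,j}^2}n .
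$$

For a layer with $\kappa_j>n^2$, the left side is at most $q_{W,j}^2/n$. By (2), $\sum_jq_{W,j}^2/n=\sum_jq_{M,j}^2=q^2$. Adding the master's rounding error and the mini-batch noise gives

$$
\overline{\mathbb E}\|\tilde g_k-\nabla f(x_k)\|^2\le q^2+\frac{2\sigma^2}{nb}+2\big(15(7\bar\sigma^2+6\eta^2G)+6q^2\big),
$$

which implies the second claim. ∎

### A.3 Proof of Proposition 1

Assumption 2 gives $f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac12\|v\|_{\mathbf M}^2$. Averaged over the activation coins, the step is $-(\eta/\mathcal L_1)\tilde g_k$. Using the equality in (5) and polarization,

$$
\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\frac\eta{2\mathcal L_1}\mathbb E\Big[\|\nabla f(x_k)\|^2+(1-\eta)\|\tilde g_k\|^2-\|\tilde g_k-\nabla f(x_k)\|^2\Big].
$$

All second moments are finite, by induction on $k$. Sum over $k$, apply Lemma 3, and use $1-\eta-180\eta^2=1/2$. ∎

### A.4 Proof of Proposition 2

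Run ADD with $\alpha=1/(100L(K+1))$. Assumption 4 gives $\log(n/\alpha)\le Cd_j$ and $K\ge n\kappa_L$. With probability at least $0.99$, the run agrees with an ideal run in which ADD always returns the correct sum. We analyze the ideal run.

Proposition 1 bounds the expected squared gradient norm of the output by $\varepsilon^2/10$. Together with Lemma 3, it also gives

$$
G+\sum_{j:\,\kappa_j\le n^2}W_j/(n\theta_j)\le Cq^2. \tag{7}
$$

We count bits using $\log(2+z)\le\log(2\theta)+z/\theta$, valid for $\theta\ge1$. Put $P:=\sum_jp_j\pi_jd_j$.

*Layers with $\kappa_j\le n^2$.* By Lemma 1, (6), (2), and (7), their expected uplink cost per worker is at most

$$
CK\sum_jp_j\pi_jd_j\Big(\log(2\theta_j)+\frac{W_j}{\theta_jq_{W,j}^2}\Big)\le CK\sum_jp_j\pi_jd_j\log(2\theta_j)+CKP .
$$

*Layers with $\kappa_j>n^2$.* Here $\pi_j=1$, and ADD computes $n\hat g$. Moreover $\mathbb E\|\hat g\|^2\le\mathbb E\|\tilde g^j\|^2$. Taking $\theta=n$, the cost is at most

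$$
CK\sum_jp_jd_j\Big(\log(2n)+\frac{n\,\overline{\mathbb E}\|\tilde g^j\|^2}{q_{W,j}^2}\Big)\le CK\sum_jp_jd_j\log(2n)+CKP .
$$

*Initialization.* Smoothness implies $\|\nabla f(0)\|_{\mathbf M^{-1}}^2\le2\Delta$. Hence

$$
\sum_j\frac{\mathbb E\|\bar c_0^j\|^2}{\mathcal L_j}\le2\Delta+\frac{\sigma^2/(nb)+q^2}{\mathcal L_L}\le3\Delta .
$$

Taking $\theta=n^2$, the cost is at most $Cd\log(2n)+CP\mathcal L_1\Delta/q^2$. This is at most $CKP$, because $Kp_j\pi_j\ge\sqrt n$.

The total expected uplink cost per worker is therefore at most $CK\sum_jp_j\pi_jd_j\log(2\min\{\theta_j,n\})$. For the default probabilities, $\pi_j\log(2\min\{\theta_j,n\})\asymp\phi_n(\kappa_j)$, so this is at most $CB_W$.

*Downlink.* The updates cost at most

$$
CK\sum_jp_jd_j\big(1+\overline{\mathbb E}\|\tilde g^j\|^2/q_{M,j}^2\big)\le CB_M
$$

bits in expectation. The replies in ADD cost at most $CB_M\log n/\min_jd_j\le CB_M$.

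By Markov's inequality, each cost exceeds twenty times its bound with probability at most $0.05$, and the output fails to be $\varepsilon$-stationary with probability at most $0.1$. The success probability thus exceeds $3/4$. Within the uplink budget, each call of ADD has $\mathcal O(\log(ndK))$ exchanges, which gives the bound on rounds. ∎

### A.5 The hard function

From here on, $\Lambda\ge16$ is an integer and $\delta:=\Lambda^{-1/2}$. It is fixed in A.8, before $C_0$. Until then, $C$ and $c$ do not depend on $\delta$, while $C_\delta$, $c_\delta$, and $\asymp_\delta$ may.

As in Carmon et al. (2020), we hide a chain behind random directions. Here a link opens only when a query lands in a small ball.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\psi(z):=\int_0^z\chi$. The variables are $x\in\mathbb R^D$ and $y=(y_1,\dots,y_{T'})\in(\mathbb R^{D_0})^{T'}$. The data are a number $R\ge1$, vectors $v_t,\hat u_t\in\mathbb R^D$, and *keys* $e_t\in\mathbb R^{D_0}$ of norm $10$. Define

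$$
r_t:=\|y_t-e_t\|,\qquad a_t(y):=\chi\Big(\sum_{l<t}r_l^2\Big)\Big(1-\chi(r_t^2/3)\Big),
$$

$$
\begin{aligned}
F_v(x,y):={}&\frac12\|x\|^2+\sum_t\Big[A\psi(r_t^2/9)+(\|y_t\|-13)_+^2\Big]\\
&+\sum_ta_t(y)\Big[\tau\,\chi\Big(\frac{\|x-\hat u_t\|^2}{4\delta^2}\Big)\psi\Big(\frac{r_t^2}{576}\Big)-\chi\Big(\frac{\|x\|^2}{R_0^2R^2}\Big)\langle v_t,x\rangle\Big].
\end{aligned}
$$

Here $R_0:=4+8\|\chi'\|_\infty$, and $A$ is an absolute constant chosen below. We call the term containing $\tau$ the $t$-th *trigger*. Its gradient in $x$ has norm at most $C\tau/\delta$. Choose $\tau=c\delta^2\le\delta/2$ so that this norm is at most $\delta/2$.

**Lemma 4.**

1. If $\|v_t\|\le2\rho$ for all $t$ and $R\le\rho$, then $F_v$ is smooth with matrix $C_\delta(\rho/R)\operatorname{diag}(\mathbf I_x,R^2\mathbf I_y)$.
2. If $\|u_t\|\le2$ and $\|\hat u_t-u_t\|\le\delta$ for all $t$, then $F_u(0)-\inf F_u\le CT'$. Moreover, $\|\nabla F_u(x,y)\|\le\tau/100$ implies $r_t\le3$ for every $t$.
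3. If $\|x-\hat u_t\|>3\delta$, deleting the $t$-th trigger does not change $F_v$ near $(x,y)$. If also $r_t>5$, we may further replace $r_t$ by the constant $5$, which removes all dependence on $e_t$.

*Proof.* The support of $a_t$ lies in the closed set $\{\sum_{l<t}r_l^2\le2,\ r_t^2\ge3\}$. These sets are disjoint, so near any point at most one $a_t$ is nonzero. The first two derivatives of $a_t$ are bounded by $C$ in operator norm, because each cutoff is applied to a squared distance that is bounded wherever the cutoff varies.

*Part 1.* The function $\chi(\|x\|^2/(R_0R)^2)\langle v_t,x\rangle$ has value, gradient, and Hessian bounded by $C\rho R$, $C\rho$, and $C\rho/R$. After multiplication by $a_t$, its second derivative in a direction $(\dot x,\dot y)$ has absolute value at most

$$
C\Big(\frac\rho R\|\dot x\|^2+2\rho\|\dot x\|\|\dot y\|+\rho R\|\dot y\|^2\Big)\le2C\frac\rho R\big(\|\dot x\|^2+R^2\|\dot y\|^2\big).
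$$

The rest of $F_v$ has a $C_\delta$-Lipschitz gradient, since the first sum is separable and the trigger terms have disjoint supports. Now use $1\le R\le\rho$.

*Part 2.* We have $F_u\ge\frac12\|x\|^2-2\|x\|\ge-2$ and $F_u(0)\le2AT'+2\tau$, which bounds the gap.

Suppose $\|\nabla F_u(x,y)\|\le\tau/100$. The $x$-gradient of the second sum has norm at most $\delta/2+2(1+4\|\chi'\|_\infty)$. Hence $\|x\|<R_0$, and the cutoff multiplying $\langle u_t,x\rangle$ equals $1$ nearby. It follows that the $y$-gradient of the second sum has norm at most an absolute constant $C_1$ that does not depend on $A$.

When $r_t\le3$, the $y_t$-gradient of the first sum is $\frac{2A}9(y_t-e_t)$. Choosing $A=9(C_1+1)$ therefore gives $\sum_{t:\,r_t\le3}r_t^2\le1/4$.

Assume that some $r_t$ exceeds $3$, and take the first such $t$. Then $a_t=1$ near $y$. The bound on the $x$-gradient gives $\|x-u_t\|\le\delta$, so $\|x-\hat u_t\|\le2\delta$ and the trigger's cutoff equals $1$.

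Differentiate in $y_t$ along $(y_t-e_t)/r_t$. Every term has a nonnegative derivative. If $\|y_t\|\le14$, then $r_t\le24$ and the trigger contributes $2\tau r_t/576>\tau/100$. If $\|y_t\|>14$, the term $(\|y_t\|-13)_+^2$ contributes at least $2(\|y_t\|-10)/(\|y_t\|+10)\ge1/3$. Both cases contradict the gradient bound.

*Part 3.* The trigger vanishes when $\|x-\hat u_t\|^2\ge8\delta^2$. Every other cutoff involving $r_t$ is constant once $r_t^2\ge18$. ∎

### A.6 Random instances

Each layer $j$ receives a copy of the hard function with $T_j$ links and $D_j:=\lfloor d_j/2\rfloor$. A *stage* is a pair $s=(j,t)$ with $t\le T_j$, and it inherits the parameters of its layer. Let $\mathcal S$ be the set of stages.

At stage $s$, worker $i$ has a Gaussian vector $V_s^i\in\mathbb R^{D_s}$. Different stages and different coordinates are independent, and $U_s:=\frac1n\sum_iV_s^i$ is standard Gaussian. We write $V^i$ for all vectors of worker $i$. We use two families of distributions, each with parameters $\rho_j,R_j,\nu_j$.

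**Family I.** Split the workers into groups $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. With independent standard Gaussians $G_{s,1},G_{s,2}$, put $V_s^i=nG_{s,a}/(\sqrt2|I_a|)$ for $i\in I_a$. Set $\rho_j=3$ and $R_j=\nu_j=1$.

**Family II** (for $n\ge2\Lambda$). Let $\ell_*$ be the largest integer with $\Lambda^{\ell_*}\le n/2$, and put $\gamma_\ell:=n^2\Lambda^{-\ell}$. Let $\ell_j$ be the largest $\ell\in\{1,\dots,\ell_*\}$ with $\gamma_\ell\ge\min\{\kappa_j,\gamma_1\}$. Set

$$
\rho_j^2=\gamma_{\ell_j},\qquad R_j=\min\{\sqrt{\kappa_j},\rho_j\},\qquad \nu_j=\ell_*-\ell_j+1 .
$$

With independent standard Gaussians $U_s,G_s^1,\dots,G_s^n$, put $V_s^i=U_s+\rho_s(G_s^i-\bar G_s)$.

In Family II we have $2n\le\gamma_{\ell_*}<2\Lambda n$. Hence $\rho_j^2\asymp_\delta\max\{n,\min\{\kappa_j,n^2\}\}$ and $\nu_j\asymp_\delta\log(\rho_j^2/n)$. Treating $\kappa_j\le n$ and $\kappa_j>n$ separately gives

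$$
\nu_jR_j/\rho_j\asymp_\delta\phi_n(\kappa_j). \tag{8}
$$

In both families, each coordinate of $V_s^i$ has variance at most $\rho_s^2$.

Draw independent uniform dithers $\xi_s\in[0,1)^{D_s}$, and define the *labels* $J_s:=\lfloor U_s/\delta+\xi_s\rfloor$. Each coordinate of $\delta J_s-U_s$ is at most $\delta$ in absolute value. Put

$$
v_s^i=V_s^i/\sqrt{D_s},\qquad u_s=U_s/\sqrt{D_s},\qquad \hat u_s=\delta J_s/\sqrt{D_s}.
$$

Draw the keys independently and uniformly from the sphere of radius $10$ in dimension $D_0=\lceil C\log(nN)\rceil$.

The variable $x^{(j)}$ of copy $j$ occupies $D_j$ coordinates of layer $j$. The variables $y^{(j)}$ of all copies occupy disjoint coordinates in the unused half of layer $1$. With $C_\delta\ge1$ from Lemma 4 and a small $c_\delta\le1$, define

$$
\mu_j:=\frac{\mathcal L_jR_j}{C_\delta\rho_j},\qquad T_j:=\Big\lfloor\frac{c_\delta\mu_j\Delta}{\varepsilon^2}\Big\rfloor,\qquad \omega_j:=\frac{T_j\nu_jD_j}{\sum_lT_l\nu_lD_l},\qquad z_j:=\frac{200\varepsilon\sqrt{\omega_j}}{\tau\mu_j},
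$$

$$
f_i:=\sum_j\mu_jz_j^2\,F^{(j)}_{v^i}\big(x^{(j)}/z_j,\ y^{(j)}/z_j\big).
$$

Since $R_j/\rho_j\ge c_\delta/\sqrt n$, Assumption 4 gives $T_j\ge1$. It also gives $|\mathcal S|\le T\le N$ and enough room in layer $1$. Thus

$$
\sum_s\nu_sD_s\asymp_\delta\frac\Delta{\varepsilon^2}\sum_jd_j\mathcal L_j\frac{\nu_jR_j}{\rho_j}. \tag{9}
$$

By the chi-squared tail bound, with probability at least $1-(n+1)\sum_se^{-D_s/2}\ge0.99$ we have $\|v_s^i\|\le2\rho_s$ and $\|u_s\|\le2$ for all $s,i$. On this event the instance is admissible. Assumption 2 follows from Lemma 4(1), from $R_j^2\le\kappa_j$, and from the disjointness of the copies' coordinates. Since $F_v$ is affine in $v$, the average $f$ is obtained by replacing $v^i$ with $u$. By Lemma 4(2), its gap is at most $C\sum_j\mu_jz_j^2T_j\le Cc_\delta\Delta/\tau^2$, which is at most $\Delta$ for small $c_\delta$.

A query *hits* stage $s=(j,t)$ if $\|x^{(j)}/z_j-\hat u_s\|\le3\delta$. Fix a protocol that solves the problem, and choose a direction of communication. Let $\mathcal B$ be the total budget in that direction, so $\mathcal B=nB$ or $\mathcal B=B'$. Stop the run just before this budget would be exceeded. Let $\Pi$ be the bits sent in the chosen direction, so that $H(\Pi)\le\mathcal B+1$. Let $P_s$ be the probability that stage $s$ is hit in the stopped run.

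**Lemma 5.** $\sum_s\nu_sD_sP_s\ge\frac13\sum_s\nu_sD_s$.

*Proof.* Fix $s$. Run the protocol, without stopping it, on the functions modified at stage $s$ as in Lemma 4(3). This run is independent of $e_s$.

A fixed vector is within distance $5$ of $e_s$ only if their angle has cosine at least $\sqrt3/2$. This has probability at most $e^{-3D_0/8}$. So, except with probability $(nN+1)e^{-3D_0/8}$, all queries and the output of the modified run have $r_s>5$. If in addition the true run never hits $s$, the two runs coincide, by induction over the queries and Lemma 4(3).

A union bound now shows that, except with probability $0.01$, the output has $r_s>5$ for every stage that was not hit.

With probability at least $0.48$, this holds, the instance is admissible, and the protocol succeeds within its budgets. In that case, by Lemma 4(2), each copy $j$ with an unhit stage contributes more than $(\mu_jz_j\tau/100)^2=4\varepsilon^2\omega_j$ to the squared gradient norm at the output. These copies have total weight $\sum\omega_j\le1/4$. The claim follows because $0.48\cdot\frac34>\frac13$. ∎

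### A.7 The cost of hitting stages

All information quantities below are conditioned on the keys, the dithers, and the protocol's randomness. These are independent of the Gaussian vectors.

Order the queries by round and then by worker. Let $\vartheta$ record, for each stage, the position of its first hit or the fact that it is never hit. By Assumption 4,

$$
H(\vartheta)\le|\mathcal S|\log(nN+1)\le\frac1{1+\log n}\sum_sD_s. \tag{10}
$$

By Lemma 4(3), the answer to a query of worker $i$ is determined by the query, by $V^i$, and by the labels of the stages hit up to and including that query.

We bound conditional entropies by expected code lengths. The *cost* of a value under a distribution is minus the logarithm of its probability. We use two distributions for a label.

- **(a)** If a point within distance $4\sqrt{D_s}$ of $J_s$ is known, use the uniform distribution on the integer points of that ball. The cost is at most $CD_s$. A query that hits $s$ supplies such a point, namely its *hint* $\lfloor\sqrt{D_s}\,x^{(j)}/(\delta z_j)\rfloor$.
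- **(b)** Otherwise, use probabilities proportional to $e^{-\delta\|J_s\|_1}$. The cost is at most $D_s\log(3/\delta)+\delta\|J_s\|_1$, and $\mathbb E\,\delta\|J_s\|_1\le2D_s$.

**Lemma 6.** For Family I and either direction, $\mathcal B\ge\sum_sD_s\big(\frac12P_s\log\frac1\delta-C\big)$.

*Proof.* Let $P_{s,a}$ be the probability that stage $s$ is first hit by a worker in $I_a$. Write $G_a=(G_{s,a})_s$ and $J=(J_s)_s$. Given $G_a$, the coordinates of the vectors $U_s$ are independent and have densities at most $1$. Therefore $H(J\mid G_a)\ge\sum_sD_s\log\frac1\delta$.

In either direction, $\Pi$ determines the broadcasts. Given $(G_a,\Pi,\vartheta)$, encode the labels in order of first hit, with the unhit labels last. A decoder can simulate the workers of $I_a$ as it proceeds. So we can use (a) for stages first hit by $I_a$, and (b) for all other stages. This gives

$$
H(J\mid G_a)\le\mathcal B+1+H(\vartheta)+\sum_sD_s\Big((1-P_{s,a})\log\frac1\delta+C\Big).
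$$

Combine the two bounds, apply (10), and average over $a=1,2$. ∎

For Family II we use the entropic form of the geometric Brascamp–Lieb inequality (Ball 1989; Barthe 1998; Carlen and Cordero-Erausquin 2009):

> Let $\mathbf B_i$ be linear maps from a Euclidean space to $\mathbb R^D$ with $\mathbf B_i\mathbf B_i^\top=\mathbf I$ and $\sum_ic_i\mathbf B_i^\top\mathbf B_i=\mathbf I$, where $c_i>0$. Then $h(X)\le\sum_ic_ih(\mathbf B_iX)$ for every random vector $X$ in that space with finite entropy and finite second moment.

**Lemma 7.** For Family II and the uplink,

$$
\mathcal B\ge\lfloor n/2\rfloor\sum_s\nu_sD_s\Big(P_s\log\frac1\delta-C\Big)-\Big(\log\frac1\delta+C\Big)\sum_sD_s .
$$

*Proof.* **Step 1: an extended transcript.** Define a list $Z$ as follows. It starts with $\vartheta$ and then follows the stopped run. At each first hit, it records the hint and then the label. It records each uplink message when it is sent, truncated if the budget runs out. It ends with the labels of the unhit stages.

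The type and the speaker of each item are determined by the earlier items. By induction along the run, every hint or message of worker $i$ is a function of $V^i$ and the earlier items. Each label appears exactly once. Given its label, a hint has at most $e^{CD_s}$ possible values. Therefore

$$
H(Z)\le\mathcal B+\Big(\log\frac1\delta+C\Big)\sum_sD_s. \tag{11}
$$

Since $H(Z)$ is finite, all differential entropies below are finite.

For one coordinate of stage $s$, the covariance across workers is

$$
\boldsymbol\Sigma=\rho_s^2(\mathbf I-\mathbf 1\mathbf 1^\top/n)+\mathbf 1\mathbf 1^\top .
$$

Since $\rho_s^2\ge n$, it satisfies

$$
\boldsymbol\Sigma\preceq\rho_s^2\mathbf I,\qquad \boldsymbol\Sigma_{ii}\ge\rho_s^2/2,\qquad \boldsymbol\Sigma^{-1}\preceq\rho_s^{-2}\mathbf I+n^{-2}\mathbf 1\mathbf 1^\top. \tag{12}
$$

**Step 2: resolutions.** Add to each $V^i$ a standard Brownian motion, independent across workers and of everything else. For $1\le\ell\le\ell_*$, call a stage *visible* if $\ell_s\le\ell$. Let $X_\ell^i$ and $\tilde X_\ell^i$ be the visible coordinates of this process at times $\gamma_\ell$ and $\gamma_{\ell+1}=\delta^2\gamma_\ell$.

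The vector $X_\ell^i$ equals $\tilde X_\ell^i$ plus independent noise, and $\tilde X_{\ell-1}^i$ is a subvector of $X_\ell^i$. Telescoping gives

$$
\sum_{\ell=1}^{\ell_*}I(\tilde X_\ell^i;Z\mid X_\ell^i)=\sum_{\ell=1}^{\ell_*}\big[I(\tilde X_\ell^i;Z)-I(X_\ell^i;Z)\big]\le I(V^i;Z). \tag{13}
$$

In Steps 3 and 4, fix $\ell$ and drop it from the notation. Let $D$ be the total dimension of the visible stages. Let $S$ be any set of $k:=\Lambda^\ell$ workers, so that $k\gamma=n^2$. Put $Y:=(X^S,V^{S^c})$. For an invisible stage, put $\alpha_s:=\Lambda^{(\ell+1-\ell_s)/2}\le1$.

**Step 3: bounding the dependence within $S$.** Define

$$
\Gamma(Z):=\sum_{i\in S}h(V^i\mid X^i,Z)-h(V^S\mid Y,Z),
$$

and let $\Gamma_0$ be the same expression without $Z$.

To bound $\Gamma_0$, consider one coordinate of stage $s$. Put $a=\rho_s^{-2}+\gamma^{-1}$ if $s$ is visible, and $a=\rho_s^{-2}$ otherwise. By (12), $\operatorname{Var}(V^i\mid X^i)\le1/a$, and the precision matrix of $V^S$ given $Y$ is at most $a\mathbf I+n^{-2}\mathbf 1\mathbf 1^\top$. The coordinate therefore contributes at most $\frac12\log(1+k/(an^2))$ to $\Gamma_0$. This is at most $1$ for a visible stage and at most $\alpha_s^2$ for an invisible one.

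Next,

$$
\Gamma(Z)-\Gamma_0=I(V^S;Z\mid Y)-\sum_{i\in S}I(V^i;Z\mid X^i).
$$

Expand by the chain rule over the items $Z_r$, conditioning on each value $z$ of the earlier items. There are three cases.

- A hint or message of a worker outside $S$ is determined by $(Y,z)$, so its contribution is at most zero.
- A hint or message of a worker $i\in S$ is determined by $(V^i,z)$. Hence $I(V^S;Z_r\mid Y,z)\le H(Z_r\mid X^i,z)=I(V^i;Z_r\mid X^i,z)$, and its contribution is again at most zero. This is the standard rectangle property of protocols, in entropy form.
- The item $\vartheta$ and each label contribute at most $H(Z_r\mid Y,z)$.

For a visible label, use (a) if the stage was hit and (b) otherwise. The expected cost is at most $D_s\big((1-P_s)\log\frac1\delta+C\big)$.

For an invisible label, $Y$ determines $U_s':=\frac1n\sum_{i\notin S}V_s^i$ and $J_s':=\lfloor U_s'/\delta+\xi_s\rfloor$. Averaging over the dither and using (12), each coordinate satisfies

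$$
\mathbb E|J_s-J_s'|=\mathbb E|U_s-U_s'|/\delta\le\frac{\sqrt k\rho_s}{n\delta}=\alpha_s .
$$

Encode each coordinate $m$ of $J_s-J_s'$ with probabilities proportional to $(\alpha_s/2)^{|m|}$. The expected cost per coordinate is at most

$$
\log\frac{2+\alpha_s}{2-\alpha_s}+\alpha_s\log\frac2{\alpha_s}\le C\sqrt{\alpha_s}.
$$

Altogether,

$$
\Gamma(Z)\le H(\vartheta)+\sum_{s\text{ visible}}D_s\Big((1-P_s)\log\frac1\delta+C\Big)+C\sum_{s\text{ invisible}}D_s\sqrt{\alpha_s}. \tag{14}
$$

The quantity $\Gamma(Z)$ is the expected relative entropy of the law of $V^S$ given $(Y,Z)$ with respect to the product of the laws of $V^i$ given $(X^i,Z)$. Given $(V^S,Y,Z)$, the vectors $\tilde X^i$ for $i\in S$ are independent, and the law of each depends only on $(V^i,X^i)$. Data processing for relative entropy thus gives

$$
\sum_{i\in S}h(\tilde X^i\mid X^i,Z)-h(\tilde X^S\mid Y,Z)\le\Gamma(Z). \tag{15}
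$$

**Step 4: information about the sum forces information about the summands.** Decompose $\tilde X^S$ orthogonally into $X^+:=k^{-1/2}\sum_{i\in S}\tilde X^i$ and its projection onto the subspace $\{\sum_ix^i=0\}$. On this subspace, the maps $\mathbf B_ix=\sqrt{k/(k-1)}\,x^i$ satisfy the Brascamp–Lieb conditions with $c_i=1-1/k$.

Apply the inequality conditionally on $(X^+,Y,Z)$. Under this conditioning, the $i$-th component of the projection is a translate of $\tilde X^i$. The scale factors contribute $\frac D2(k-1)\log\frac k{k-1}\le\frac D2$. Removing conditioning can only increase entropy, so

$$
h(\tilde X^S\mid Y,Z)\le h(X^+\mid Y,Z)+\Big(1-\frac1k\Big)\sum_{i\in S}h(\tilde X^i\mid X^i,Z)+\frac D2 .
$$

Combining this with (15),

$$
\frac1k\sum_{i\in S}h(\tilde X^i\mid X^i,Z)\le h(X^+\mid Y,Z)+\Gamma(Z)+\frac D2. \tag{16}
$$

From $(Y,Z)$ we can predict the stage-$s$ block of $X^+$ by $k^{-1/2}\big(n\delta J_s-\sum_{i\notin S}V_s^i\big)$. The mean squared error per coordinate is at most $(n^2\delta^2+k\delta^2\gamma)/k=2\delta^2\gamma$. Therefore

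$$
h(X^+\mid Y,Z)\le\tfrac D2\log(2\pi e\cdot2\delta^2\gamma).
$$

On the other hand, each coordinate of $\tilde X^i$ has variance at least $\gamma/2$, by (12) and visibility. The vector $X^i$ adds independent noise of variance at least $\gamma/2$. Since these vectors are jointly Gaussian,

$$
h(\tilde X^i\mid X^i)\ge\tfrac D2\log(2\pi e\,\gamma/4).
$$

Substituting these two bounds and (14) into (16) gives

$$
\frac1k\sum_{i\in S}I(\tilde X^i;Z\mid X^i)\ge\sum_{s\text{ visible}}D_s\Big(P_s\log\frac1\delta-C\Big)-C\sum_{s\text{ invisible}}D_s\sqrt{\alpha_s}-H(\vartheta). \tag{17}
$$

**Step 5: summing over resolutions.** Let $S_0$ be a fixed set of $\lfloor n/2\rfloor$ workers. Average (17) over the $k$-subsets of $S_0$, sum over $\ell$, and apply (13). Stage $s$ is visible at exactly $\nu_s$ resolutions. Over the remaining resolutions, $\sum_\ell\sqrt{\alpha_s}\le2$ because $\Lambda\ge16$. Also $\ell_*H(\vartheta)\le\sum_sD_s$, by (10) and $\ell_*\le\log n$. Hence

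$$
\sum_{i\in S_0}I(V^i;Z)\ge\lfloor n/2\rfloor\sum_s\nu_sD_s\Big(P_s\log\frac1\delta-C\Big). \tag{18}
$$

The restriction of $\boldsymbol\Sigma$ to $S_0$ has one eigenvalue of at least $\rho_s^2/2$, and all its other eigenvalues equal $\rho_s^2$. Its diagonal entries are at most $\rho_s^2$. Therefore

$$
\sum_{i\in S_0}I(V^i;Z)\le I(V^{S_0};Z)+\sum_{i\in S_0}h(V^i)-h(V^{S_0})\le H(Z)+\sum_sD_s .
$$

Together with (11) and (18), this proves the lemma. ∎

### A.8 Proof of Proposition 3

Let $C$ be the larger of the constants in Lemmas 6 and 7. It does not depend on $\delta$, so we can fix $\Lambda$ with $\log\frac1\delta\ge6(C+1)$. All constants depending on $\delta$ are now absolute.

For Family I, Lemmas 5 and 6 and (9) give $\mathcal B\ge\sum_sD_s\ge cB_M$ in each direction. Thus $B'\ge cB_M$ and $nB\ge cB_M$.

For $n$ at least a sufficiently large absolute constant $n_0\ge2\Lambda$, use Family II. Lemmas 5 and 7, with (8) and (9), give

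$$
nB\ge\Big(\lfloor n/2\rfloor-\log\frac1\delta-C\Big)\sum_s\nu_sD_s\ge\frac n4\sum_s\nu_sD_s\ge c\,nB_W .
$$

For $n<n_0$ we have $B_W\le CB_M$, so the bound from Family I already gives $B\ge cB_W$. ∎

### A.9 Proof of Corollary 1

Work in an eigenbasis of $\mathbf M$. Group the eigenvalues into the intervals $(2^{-j}\lambda_1,2^{1-j}\lambda_1]$, and treat the nonempty groups as layers. For the upper bound, round the eigenvalues up and pad each group narrower than $d_1$ to width $d_1$ with unused coordinates. For the lower bound, round them down and discard these narrow groups. Both resulting problems satisfy Assumption 4, and enlarging the smoothness matrix only enlarges the class of instances.

Rounding changes the two sums in the corollary by constant factors. Since $\phi_n(\kappa)\le\sqrt{\kappa/n}$, the padded or discarded coordinates contribute at most $Cd_1\lambda_1n^{-1/2}\sum_j2^{-j/2}$ to the uplink sum and at most $Cd_1\lambda_1\sum_j2^{-j}$ to the trace. Each of these is at most a constant multiple of the first group's contribution. Propositions 2 and 3 now give the result. ∎
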